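\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\down}{down}

\title{\textsc{LaneShuffle}:\\ An In-Place, Parallel Random Permutation Algorithm\\
Within $2+o(1)$ Bits of the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe \textsc{LaneShuffle}, an algorithm that applies an exactly uniform
random permutation to an array of $n$ items, which it accesses only through
swaps. On an arbitrary-write CRCW PRAM with any number $p\le n$ of processors, it
uses $O(1)$ words of memory per processor and runs in time $O(n/p+\log n)$, in
expectation and with high probability. It draws on average at most
$\log_2 n!+2+n^{-c}$ random bits, for any fixed $c$. The time is optimal for
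$p\le n/\log n$. By comparison, \textsc{MergeShuffle} performs $\Theta(n\log n)$
operations and exceeds the entropy $\log_2 n!$ by $\Theta(n)$ bits.

A second algorithm, \textsc{DyadicShuffle}, is given $O(\log n)$ precomputed bits
that depend on $n$ and $c$. With the same time and memory, it comes within
$n^{-c}$ bits of the Knuth--Yao optimum. Some excess is necessary: a swap-only
algorithm that attains this optimum needs $\Omega(n)$ bits of memory in the worst
case.
\end{abstract}

Shuffling an array of $n$ items has three unavoidable costs: about $n$ swaps,
$\log n!$ random bits, and a few registers for each processor involved. We ask
whether a single parallel algorithm can be close to the minimum on all three
counts. Throughout, logarithms are in base $2$, $[k]=\{0,\dots,k-1\}$, and $N=n!$.

The reference point is the Fisher--Yates shuffle~\cite{FY,Dur}, shown in
Algorithm~\ref{alg:fy}. We call $x_0,\dots,x_{n-1}$ its \emph{digits}. It is
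correct because each permutation comes from exactly one vector of digits.

\begin{algorithm}[ht]
\caption{The Fisher--Yates shuffle.}\label{alg:fy}
\begin{algorithmic}[1]
\For{$i=0,\dots,n-1$}
  \State draw $x_i$ uniformly from $\{0,\dots,i\}$
  \State \Call{Swap}{$T,i,x_i$}
\EndFor
\end{algorithmic}
\end{algorithm}

This loop is sequential, and it takes uniform integers for granted. The
\textsc{MergeShuffle} algorithm of Bacher, Bodini, Hollender and
Lumbroso~\cite{BBHL} addresses both points while remaining in place. It performs
$\Theta(n\log n)$ operations and draws $n\log n+\Theta(n)$ bits, which is
$\Theta(n)$ more than $\log N$. Its merges run side by side, but each one is
sequential, so the last one alone takes linear time. Later work has improved
either the number of bits or the parallelism.

\paragraph{The random-bit model.}
Let $1/N=\sum_{j\ge1}\varepsilon_j2^{-j}$ be the binary expansion. Knuth and
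Yao~\cite{KY} showed that the least expected number of fair bits needed to choose
uniformly among $N$ objects is
\begin{equation}\label{eq:ky}
\nu(N)=N\sum_{j\ge1}j\,\varepsilon_j2^{-j}=\sum_{j\ge0}\frac{2^j\bmod N}{2^j},
\qquad \log N\le\nu(N)<\log N+2 .
\end{equation}
Lumbroso's Fast Dice Roller~\cite{Lum} draws a uniform element of $[K]$ with
$\nu(K)$ bits on average. It needs more than $j$ bits with probability less than
$K2^{-j}$, and it does $O(1)$ operations per bit on integers below $2K$. With
$K=N$ this gives a shuffle with the optimal number of bits, but it stores
integers of $\Theta(n\log n)$ bits. Drawing each digit separately instead wastes
$\Theta(n)$ bits; see~\cite{Lum,BBHT}.

The best bound we know of in small memory comes from the randomness recycling of
Draper and Saad~\cite{DS}. Applied to Algorithm~\ref{alg:fy}, it uses
$\log N+\epsilon n+O(\log(n/\epsilon))$ random bits and $O(\log(n/\epsilon))$
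bits of memory. With $O(1)$ words the excess is thus $O(\log n)$. The method is
sequential, since each draw passes its leftover to the next. Bodini and
Durand~\cite{BD} combine recycling with \textsc{MergeShuffle} to sample words with
prescribed letter counts, also sequentially.

\paragraph{Prior work in parallelization.}
With linear extra memory, Hagerup~\cite{Hag} generates a permutation on a CRCW
PRAM in $O(\log^*n)$ expected time and linear work. Shun et al.~\cite{SGBFG}
showed that the dependencies between Fisher--Yates swaps have logarithmic depth
with high probability.

Several papers reduce the memory. Gu, Obeya and Shun~\cite{GOS} obtain
$O(n^{1-\epsilon})$ extra words and span $O(n^\epsilon\log^2n)$.
Penschuck~\cite{Pen} obtains polylogarithmic memory and depth $O(\sqrt n\log n)$.
Hutton and Melrod~\cite{HM} reach linear expected work and polylogarithmic span
in place. They encode data in the array itself, and so require ordered items.

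The closest result is that of Goodrich and Sridhar~\cite{GS}. With $n$ processors
of $O(1)$ words each, on a CRCW PRAM where the largest value written wins, they
obtain span $O(\log^2n)$ with high probability and linear expected work. For
$p<n$ their model allows span $(n/p)\,\mathrm{polylog}\,n$. None of these parallel
algorithms is designed to save random bits.

\paragraph{Results.}
We use the \emph{arbitrary} CRCW PRAM: when several processors write to one cell,
any one of them may succeed. Words have $\Theta(\log n)$ bits. Addition,
multiplication, division, shifts and bit length take unit time. In one step a
processor may request up to a word of fresh random bits, and every requested bit
is counted.

An algorithm is \emph{swap-only} if it accesses the array solely by exchanging two
cells, simultaneous exchanges being disjoint. It cannot read the items or store
anything among them. It is \emph{in place} if its private and shared memory,
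apart from the array, never exceeds $O(p)$ words. Implied constants may depend on
the constant $c$ below, and on nothing else.

\begin{theorem}\label{thm:main}
Fix $c\ge1$. For all $n\ge2$ and $1\le p\le n$, \textsc{LaneShuffle} applies an
exactly uniform permutation to an array of $n$ items on an arbitrary CRCW PRAM
with $p$ processors. It is swap-only and in place. Its running time is
$O(n/p+\log n)$, in expectation and with probability at least $1-n^{-c}$. It uses
on average at most $\log n!+2+n^{-c}$ random bits.
\end{theorem}

\begin{theorem}\label{thm:ky}
Given $O(\log n)$ precomputed bits, \textsc{DyadicShuffle} has the same
guarantees and uses on average at most $\nu(n!)+n^{-c}$ random bits. The
precomputation depends only on $n$ and $c$. It is deterministic, and takes
polynomial time and $O(\log n)$ bits of memory.
\end{theorem}

\begin{theorem}\label{thm:lower}
A swap-only algorithm that applies an exactly uniform permutation with exactly
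$\nu(n!)$ random bits on average uses $\Omega(n)$ bits of memory in the worst
case. In particular, it cannot be in place when $p=o(n/\log n)$.
\end{theorem}

A uniform permutation moves $n-1$ items on average, so every shuffle needs time
$\Omega(n/p)$. Our time bound is therefore optimal for $p\le n/\log n$. We claim
no optimality for larger $p$, and our implementation relies on concurrent writes.
The constants in the time analysis are large, and we report no experiments.

\paragraph{Reordering and splitting.}
The algorithm has two parts. The first lets each processor go through its share
of the Fisher--Yates swaps at its own pace. A delayed processor falls behind, and
no work is ever redistributed. That the swaps may be reordered goes back to
Anderson~\cite{And}, who showed that a concurrent Fisher--Yates shuffle stays
uniform when contention is resolved fairly, and can be biased otherwise. We give
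a schedule that has no bias, constant memory per processor and constant amortized
delay.

The second part divides one uniform integer of about $\log N$ bits among the
processors, without ever storing it. It amounts to decoding, from random bits, a
spill-over encoding in the sense of P\u{a}tra\c{s}cu~\cite{Pat} and of Dodis,
P\u{a}tra\c{s}cu and Thorup~\cite{DPT}. Within one processor it resembles
recycling~\cite{DS}. The sizes are planned so that no processor ends with unused
randomness.

\section{The \textsc{LaneShuffle} algorithm}

We may assume that $n$ exceeds any given constant depending on $c$. For smaller
$n$, the Fast Dice Roller on $[N]$ followed by Algorithm~\ref{alg:fy} satisfies
Theorems~\ref{thm:main} and~\ref{thm:ky}. Put
\[
C=2^{14},\qquad q=C\max(1,\lfloor p/C\rfloor),\qquad L=\lceil n/q\rceil .
\]
Then $q=\Theta(p)$ and $q\le n$. We describe the algorithm for $q$ virtual
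processors, called \emph{lanes}, which the $p$ real ones simulate with constant
slowdown. Lane $a\in[q]$ handles the indices $i\equiv a\pmod q$ in increasing
order. To \emph{issue} the swap of index $i$ is to obtain the digit $x_i$. The
swap is then \emph{pending} until it has been performed on the array.

Algorithm~\ref{alg:lane} gives the outline. Rounds are defined in
Section~\ref{sec:sched}, and capacities, tickets and splits in
Section~\ref{sec:tickets}. Until then, we treat the digits as given.

\begin{algorithm}[ht]
\caption{The \textsc{LaneShuffle} algorithm.}\label{alg:lane}
\begin{algorithmic}[1]
\Procedure{LaneShuffle}{$T$}
  \State compute the capacities; let $Q=K2^e$ be that of the root
  \Repeat
    \State draw $z\in[K]$ with the Fast Dice Roller
  \Until{\Call{Attempt}{$T,z$} succeeds}
\EndProcedure
\Procedure{Attempt}{$T,z$}\Comment{Aborts as soon as a split fails.}
  \State reset the locks, and split the ticket $z$ into one ticket per lane
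  \State \emph{Phase one:} in round $1$, every lane issues its first swap
  \State \qquad run rounds until no swap is pending
  \State \emph{Phase two:} in round $t=1,2,\dots$, every lane $a\equiv t\pmod C$
    issues its next swap,
  \State \qquad provided it has one left and has none pending
  \State \qquad run rounds until all swaps have been performed
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Swapping in an Adaptive Order}

An \emph{order rule} selects the next unused index as a function of the indices
selected so far and of their digits. It does not see the digit of any unused
index. The following lemma is an adaptive form of Anderson's observation. Its
proof is the classical commutation of the Jucys--Murphy
elements~\cite{Juc,Mur}.

\begin{lemma}\label{lem:order}
Fix an order rule, and perform the swaps $(i\;x_i)$ in the order it prescribes.
The resulting map from digit vectors to permutations is a bijection.
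\end{lemma}

\begin{proof}
In the group ring $\mathbb Z[S_n]$, with products written in order of execution,
let $Y_i=\sum_{x=0}^{i}(i\;x)$, where $(i\;i)$ is the identity. Conjugating $Y_j$
by a permutation of $[j]$ only reorders its terms. For $i<j$, the element $Y_i$
is a sum of such permutations, so $Y_iY_j=Y_jY_i$.

Consider any history after which the set of unused indices is $U$. We claim that
the products of the remaining swaps, summed over all values of the remaining
digits, give $\prod_{j\in U}Y_j$. This is clear if $U$ is empty. Otherwise the
history determines the next index $i$, and by induction the sum is
\[
\sum_{x=0}^{i}(i\;x)\prod_{j\in U\setminus\{i\}}Y_j=\prod_{j\in U}Y_j .
\]
For the empty history we get $Y_0Y_1\cdots Y_{n-1}$. By the correctness of
Algorithm~\ref{alg:fy}, this product contains each permutation once.
\end{proof}

\subsection{In-Place Scheduling}\label{sec:sched}

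There are $q$ \emph{locks}, and lock $b$ guards the cells congruent to $b$ modulo
$q$. The swap $(i\;x_i)$ uses its \emph{source lock} $i\bmod q$, which is also its
lane number, and its \emph{target lock} $x_i\bmod q$. The two may coincide. Swaps
are ordered by the time of their issue, with ties broken by lane number. The word
``earlier'' refers to this order. Each lock serves its swaps in this order.

A \emph{cohort} is the set of swaps that are issued in a given round and use a
given lock. A lock numbers its cohorts with a counter, in the manner of Lamport's
bakery~\cite{Lam}. It also stores a pair \emph{turn}, made of a cohort number and
a rank within that cohort. All three values start at $0$. Each lane owns two
shared mailboxes, one for each lock of its current swap. A \emph{round} has three
steps.

\begin{enumerate}
\item \emph{Issue.} The lanes designated by Algorithm~\ref{alg:lane} issue their
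swaps. The members of each new cohort read the counter of its lock, take that
value as the cohort number, and all write back the value plus one. They then write
the addresses of their mailboxes into one cell of the lock. The address that
survives becomes the mailbox of the cohort.

\item \emph{Rank.} In each cohort, the members that are not yet announced write
their lane numbers into the mailbox. All members read the survivor, which is now
announced. One more concurrent write tells them whether anyone is still
unannounced. Each member counts the announcements, and also those smaller than its
own lane number. After $k$ rounds, each member of a cohort of size $k$ therefore
knows $k$ and its own rank in $[k]$. A swap is \emph{ready} once this has happened
at each of its locks.

\item \emph{Perform.} Every ready swap reads \emph{turn} at its locks. If it finds
its own cohort number and rank at each of them, it is performed. It then advances
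each \emph{turn} to the next rank, or to rank $0$ of the next cohort if it was
last in its own.
\end{enumerate}

The swap that lends a mailbox cannot be performed before its cohort is ranked, so
no mailbox is reused too soon. The end of a phase is detected by a concurrent
write to a flag. A round thus takes $O(1)$ time, and the memory is $O(q)$ words.

For a swap $\tau$, let $t(\tau)$ be the round in which it is issued, $k(\tau)$ the
size of the larger of its cohorts, and $f(\tau)$ the round in which it is
performed. Within each phase,
\begin{equation}\label{eq:finish}
f(\tau)=\max\Bigl(\{t(\tau)+k(\tau)-1\}\cup
\{f(\tau')+1:\tau'\text{ is earlier and shares a lock with }\tau\}\Bigr).
\end{equation}
In particular, the schedule does not depend on how write conflicts are resolved.

\begin{lemma}\label{lem:bij}
The two phases map digit vectors bijectively to permutations. For every digit
vector, they take at most $2n^2$ rounds.
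\end{lemma}

\begin{proof}
Two swaps that share a cell also share a lock. They are therefore performed in
different rounds, the earlier one first. Since disjoint swaps commute, the outcome
is the same as if all swaps were performed in order of issue. By
\eqref{eq:finish}, the set of lanes that issue in a round is determined by the
digits issued in previous rounds. So the order of issue follows an order rule, and
Lemma~\ref{lem:order} applies.

The earliest pending swap is performed within $q$ rounds. If none is pending and
work remains, a swap is issued within $C$ rounds. This gives at most
$n(q+C)\le2n^2$ rounds.
\end{proof}

\subsection{Number of Rounds}

In this subsection the digits are independent and uniform. The bound for phase
one is essentially the dependence depth of Shun et al.~\cite{SGBFG}. We include a
proof, using the usual exponential potential for random search trees~\cite{CLRS}.

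\begin{lemma}\label{lem:one}
Phase one lasts at least $2h$ rounds with probability at most $q^32^{-h}$.
\end{lemma}

\begin{proof}
Only the cells in $[q]$ are involved, so locks and cells are the same thing. Let
the \emph{height} of swap $i$ be the greatest length of a sequence of swaps with
increasing indices that ends at $i$ and in which consecutive swaps share a cell.
Let $H$ be the greatest height. A cohort listed by index is such a sequence, so
cohorts have size at most $H$. By \eqref{eq:finish}, the phase lasts at most $2H$
rounds.

Reveal the digits in order. After $x_i$ is revealed, let $h_u$ be the height of
the last swap so far that touches cell $u$. Put $\Phi_i=1+\sum_{u\le i}2^{h_u}$
and $\Phi_{-1}=1$. Cell $i$ is untouched before swap $i$. If $x_i=u<i$, both cells
receive the height $h_u+1$, and $\Phi$ grows by $3\cdot2^{h_u}$. If $x_i=i$, it
grows by $2$. Hence $\E\Phi_i\le(1+\frac3{i+1})\,\E\Phi_{i-1}$, and
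\[
\E\,2^H\le\E\Phi_{q-1}\le\binom{q+3}{3}\le q^3 .
\]
Markov's inequality gives the claim.
\end{proof}

For phase two we use a delay-sequence argument, a technique from packet
routing~\cite{Upf}. A \emph{chain} is a sequence of distinct swaps of phase two
such that the rounds of issue are nondecreasing, and any two consecutive swaps
come from different lanes and share a lock. A nonempty suffix of a chain is a
chain.

Fix a lane $r$. Its \emph{opportunities} are the rounds $t\equiv r\pmod C$. An
opportunity is \emph{missed} if the lane has a pending swap when that round
begins. An interval $[s,t)$ of $\ell=t-s$ rounds is \emph{congested} if some chain
of $\lceil\ell/2\rceil$ swaps, all issued in the interval, ends with a swap of
lane $r$.

\begin{lemma}\label{lem:witness}
If the opportunity $t$ is missed, then $[s,t)$ is congested for some $s\le t-C$.
\end{lemma}

\begin{proof}
The pending swap $\tau$ of lane $r$ satisfies $t(\tau)\le t-C$ and $f(\tau)\ge t$.
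We trace \eqref{eq:finish} backwards from $\tau$. Whenever the current swap $\mu$
has $f(\mu)>t(\mu)+k(\mu)-1$, we move to an earlier swap $\mu'$ that shares a lock
with it and has $f(\mu')=f(\mu)-1$. Then $f(\mu')\ge t(\mu)$. A lane never has two
pending swaps, so $\mu$ and $\mu'$ come from different lanes.

This yields a chain $\tau_1,\dots,\tau_m=\tau$ with $f(\tau_1)=s+k-1$, where
$s=t(\tau_1)\le t-C$ and $k=k(\tau_1)$. From $t\le f(\tau)=s+k+m-2$ we get
$\max(m,k)\ge\lceil(t-s)/2\rceil$.

Let $\Gamma$ be a cohort of size $k$ that contains $\tau_1$, and let $j$ be the
largest index with $\tau_j\in\Gamma$. List $\Gamma\setminus\{\tau_j\}$ in any
order, followed by $\tau_j,\dots,\tau_m$. This is a second chain, of length at
least $k$. Both chains are issued in $[s,t)$ and end with $\tau$. A suffix of the
longer one has the required length.
\end{proof}

\begin{lemma}\label{lem:count}
Fix disjoint intervals of lengths $\ell_1,\dots,\ell_g\ge C$. The probability that
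all of them are congested is at most $2^{-(\ell_1+\dots+\ell_g)/4}$.
\end{lemma}

\begin{proof}
Say that the triple $(t,a,b)$ \emph{occurs} if lane $a$ issues in round $t$ a swap
with target lock $b$. Given the digits issued before round $t$, the indices issued
in round $t$ are determined, and their digits are independent and uniform. In
phase two $i\ge q$, so $x_i\equiv b\pmod q$ has probability at most
$1/q+1/(i+1)\le2/q$. Hence any $m$ prescribed triples with distinct pairs $(t,a)$
all occur with probability at most $(2/q)^m$.

Consider an interval of length $\ell$, and let $m=\lceil\ell/2\rceil$. We count the
sequences $(t_j,a_j,b_j)_{1\le j\le m}$ that could describe a chain witnessing its
congestion. There are $\binom{\ell+m-1}{m}\le8^m$ choices of the rounds $t_j$. For
each $j<m$ we have $a_j\ne a_{j+1}$, so one of the equations
\[
a_j=b_{j+1},\qquad b_j=a_{j+1},\qquad b_j=b_{j+1}
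\]
holds. Choose one for each $j$, in at most $3^m$ ways.

View the chosen equations as edges on the $2m$ unknowns, with $a_j$ and $b_j$
placed at level $j$. Exactly one edge joins each pair of consecutive levels. So
the graph consists of $m+1$ paths, some possibly single vertices, each running
through consecutive levels. Call a path \emph{marked} if it contains some $a_j$.

For each $j\le m$ there are two cases. Either $a_j$ is the upper end of its path,
or the $j$th equation is $a_j=b_{j+1}$, and then $a_{j+1}$ is the lower end of its
path. A path has one upper end and one lower end, so at least $m/2$ paths are
marked. Since $a_j\equiv t_j\pmod C$, a marked path can take at most $q/C$ values.
The path through $a_m$ must take the value $r$. The equations therefore have at
most $q^mC^{1-m/2}$ admissible solutions.

The number of descriptions, multiplied by $(2/q)^m$, is thus at most
\[
C\Bigl(\frac{48}{\sqrt C}\Bigr)^m=2^{14}\Bigl(\frac38\Bigr)^m
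\le2^{14-\ell/2}\le2^{-\ell/4}.
\]
The swaps of chains in disjoint intervals all have distinct pairs $(t,a)$. A union
bound over one description per interval gives the product of these bounds.
\end{proof}

\begin{lemma}\label{lem:two}
For every integer $M\ge2L$, phase two lasts more than $CM$ rounds with probability
at most $q2^{-M}$.
\end{lemma}

\begin{proof}
If it lasts that long, some lane $r$ is unfinished when its $M$th opportunity
begins. At each of its first $M$ opportunities, this lane either issues a swap or
misses. It therefore misses at least $M-L\ge M/2$ of them.

Take the last of these missed opportunities $t$, and a congested interval $[s,t)$
given by Lemma~\ref{lem:witness}. Repeat with the last missed opportunity that is
at most $s$, until none remains. The intervals obtained are disjoint, and the
corresponding sets $(s,t]$ cover all the missed opportunities. Such a set, of
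length $\ell\ge C$, contains $\lceil\ell/C\rceil\le2\ell/C$ opportunities. So the
lengths add up to at least $CM/4$.

By Lemma~\ref{lem:count}, the intervals of a fixed family of this kind are all
congested with probability at most $2^{-CM/32}\prod_j2^{-\ell_j/8}$. There are at
most $2^M$ choices for the set of right ends. Summing over the lengths contributes
a factor $\sum_{\ell\ge C}2^{-\ell/8}<1$ for each interval. The probability for
lane $r$ is thus at most $2^{M-CM/32}\le2^{-M}$. Finally we sum over the $q$ lanes.
\end{proof}

By Lemmas~\ref{lem:one} and~\ref{lem:two}, the two phases take $O(n/p+\log n)$
rounds, in expectation and with probability at least $1-n^{-c-1}$.

\subsection{Splitting the Random Bits}\label{sec:tickets}

We now produce the digits. Let $w=\lceil\gamma\log n\rceil$ and
$\eta=32n^22^{-w}$, where the constant $\gamma$ is large enough that
$\eta\le n^{-c-3}$.

A positive integer $Q$ is \emph{short} if $Q=K2^e$ for integers $K<2^w$ and
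$e\ge0$. We always take $e$ minimal. Then $e$ is a nondecreasing function of $Q$,
and $K\ge2^{w-1}$ whenever $e>0$. For a real $y\ge1$, let $\down(y)$ be the largest
short integer that is at most $y$. For an integer $y\ge1$, let $\up(y)$ be the
smallest one that is at least $y$. With $\theta=1+2^{1-w}$ we have
\begin{equation}\label{eq:round}
\up(y)\le\theta y,\qquad
\down(y)\ge y/\theta\ \text{ if }y\ge2^w,\qquad
\down(y)=\lfloor y\rfloor\ \text{ if }y<2^w .
\end{equation}
A short integer is stored as the pair $(K,e)$. All exponents will be
$O(n\log n)$, so this takes $O(1)$ words, and rounded products and quotients take
$O(1)$ time.

A \emph{ticket} of \emph{capacity} $Q=K2^e$ is an integer $z\in[K]$. It stands for
an element of $[Q]$ whose last $e$ bits have not been drawn yet.
Algorithm~\ref{alg:split} splits it into tickets of short capacities
$Q_1=K_12^{e_1}$ and $Q_2=K_22^{e_2}$. The split is \emph{legal} if
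$Q_1Q_2\le Q\le2Q_1Q_2$.

\begin{algorithm}[ht]
\caption{Splitting a ticket.}\label{alg:split}
\begin{algorithmic}[1]
\Procedure{Split}{$z,Q,Q_1,Q_2$}
  \State $d\gets e-e_1-e_2$
  \State $Z\gets 2^dz+{}$(an integer formed from $d$ fresh random bits)
  \State \textbf{if} $Z\ge K_1K_2$ \textbf{then} fail
  \State \Return $(Z\bmod K_1,\ \lfloor Z/K_1\rfloor)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
A legal split has $d\ge0$ and takes $O(1)$ time. Each pair in $[K_1]\times[K_2]$
is returned for exactly one choice of $z$ and of the $d$ bits.
\end{lemma}

\begin{proof}
If $e_1=0$ or $e_2=0$, then $d\ge0$ because the exponent is monotone. Otherwise
$2^{w+e}>Q\ge Q_1Q_2\ge2^{2w-2+e_1+e_2}$, which gives $d>w-2$. Legality means
$K_1K_2\le K2^d\le2K_1K_2$. So $Z$ has $O(w)$ bits. It takes each value of $[K2^d]$
exactly once, and this range contains $[K_1K_2]$.
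\end{proof}

\paragraph{The capacities.}
Suppose the digits of lane $a$ have ranges of sizes $r_1,\dots,r_k$. These are the
numbers $i+1$ for its indices $i$, and each is short with exponent $0$. The lane
starts from $U=1$ and replaces $U$ by $\up(Ur_j)$ for $j=1,\dots,k$. Its capacity
is
\[
Q_a=\down(\lambda U),\qquad\text{where }\lambda=1+n2^{3-w}\ge\theta^{n+1}.
\]
The lanes are the leaves of a balanced binary tree. A node whose children have
capacities $Q_1$ and $Q_2$ receives the capacity $\up(Q_1Q_2)$. From now on,
$Q=K2^e$ denotes the capacity of the root. Computing all this takes
$O(L+\log q)$ time and $O(q)$ words.

An attempt splits the root ticket down the tree in $O(\log q)$ time. Lane $a$ then
holds a ticket of capacity $B_0=Q_a$. To issue its $j$th swap, it splits its
ticket into capacities $r_j$ and
\[
B_j=\down(B_{j-1}/r_j).
\]
The first part is the digit, and the lane keeps the second. A failed split raises
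a shared flag, which aborts the attempt before any further swap.

\begin{lemma}\label{lem:cap}
All these splits are legal, every lane ends with $B_k=1$, and
$N\le Q\le(1+\eta)N$.
\end{lemma}

\begin{proof}
The splits in the tree are legal by \eqref{eq:round}. Within a lane, put
$P_j=r_{j+1}\cdots r_k$, $y_0=\lambda U$ and $y_j=B_{j-1}/r_j$, so that
$B_j=\down(y_j)$. We show that $B_j\ge P_j$ for every $j$.

The $y_j$ are nonincreasing, and $y_0\ge\lambda P_0$. While $y_j\ge2^w$, each
rounding loses a factor of at most $\theta$, so
$B_j\ge\lambda\theta^{-j-1}P_j\ge P_j$. Once $y_j<2^w$, induction gives
$y_j\ge P_j$. Since $P_j$ is an integer, $B_j=\lfloor y_j\rfloor\ge P_j$. In
particular $y_j\ge1$ throughout. Hence $y_j/2\le B_j\le y_j$, and the splits in the
lane are legal.

We have $P_0\le Q_a\le\lambda\theta^kP_0$, and the product of $P_0$ over all lanes
is $N$. Therefore
\[
1\le Q/N\le\lambda^q\theta^{n+q}\le\exp\bigl((8n^2+4n)2^{-w}\bigr)\le1+\eta .
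\]
Finally, $1\le B_k\le Q_a/P_0\le\lambda\theta^k<2$, so $B_k=1$.
\end{proof}

The number $d$ of bits that a split draws does not depend on chance. We may
therefore imagine a block of $d$ random bits attached to each split in advance,
whatever the time at which the split is carried out. Every final ticket has
exponent $0$, so the lengths $d$ telescope to a total of $e$.

\begin{lemma}\label{lem:attempt}
An attempt draws at most $e$ bits, and exactly $e$ if it succeeds. For each
$\sigma\in S_n$, there is exactly one choice of $z\in[K]$ and of the $e$ bits for
which the attempt succeeds and applies $\sigma$.
\end{lemma}

\begin{proof}
The first claim was just shown. By Lemma~\ref{lem:bij}, $\sigma$ comes from exactly
one digit vector. The last ticket of each lane has capacity $1$, so it equals $0$.
Now apply Lemma~\ref{lem:split} backwards along each lane, and then up the tree. At
each split, the two outputs determine exactly one input ticket and one block of
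bits.
\end{proof}

\subsection{Average number of random bits of \textsc{LaneShuffle}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm never reads the array, so the iterations of its main loop are
independent and identically distributed. By Lemma~\ref{lem:attempt}, an iteration
succeeds and applies a given permutation with probability $1/Q$. The successful
iteration therefore applies a uniform permutation, independent of whatever swaps
the failed ones performed. The overall permutation is uniform.

The expected number of iterations is $Q/N\le1+\eta$. Each draws on average at most
$\nu(K)+e\le\log Q+2$ bits. By Wald's identity, the expected total is at most
\[
(1+\eta)(\log N+2+2\eta)\le\log N+2+\eta n^2\le\log N+2+n^{-c}.
\]

It remains to bound the time. Computing the capacities takes $O(n/p+\log n)$.
Drawing $z$ and descending the tree takes $O(\log n)$, in expectation and with
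probability at least $1-n^{-c-1}$. Conditionally on success, the digits are
independent and uniform, so Lemmas~\ref{lem:one} and~\ref{lem:two} apply. An
attempt fails with probability at most $\eta$, and then takes $O(n^2)$ time by
Lemma~\ref{lem:bij}. Wald's identity gives the bound in expectation. A union bound
over the first iteration gives it with probability at least $1-n^{-c}$. The lanes,
the locks and the tree occupy $O(q)=O(p)$ words at all times.
\end{proof}

\section{\textsc{DyadicShuffle}}

The bound of Theorem~\ref{thm:main} can exceed $\nu(N)$ by about two bits. Our
second algorithm reduces this gap to $n^{-c}$.

\subsection{Truncating the Expansion of $1/n!$}

\paragraph{Rationale.}
Making $Q$ close to $N$ does not make $\nu(Q)$ close to $\nu(N)$. For instance,
$\nu$ jumps by almost $2$ just after a power of two. We therefore follow the binary
expansion of $1/N$ itself. A first try gives almost every permutation the
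probability prescribed by the leading digits of $1/N$, and a rare second try
supplies what is missing. A failed attempt cannot be undone, so we keep a few cells
out of its reach and make the correction through them.

Let $\kappa$ be a constant, to be fixed later, and put $N'=(n-\kappa)!$ and
$R=N/N'$. An integer $y\in[R]$ encodes the last $\kappa$ digits in mixed radix. By
Algorithm~\ref{alg:fy}, every permutation corresponds to exactly one pair
$(\sigma,y)$: apply $\sigma\in S_{n-\kappa}$ to the first $n-\kappa$ cells, and then
perform the last $\kappa$ swaps in order.

In this section $Q=K2^e$ is the root capacity for $n-\kappa$ cells and
$\min(p,n-\kappa)$ processors, at precision $w$. Thus $N'\le Q\le(1+\eta)N'$. The
precomputed data are
\[
J=\lceil\log N\rceil+w\qquad\text{and}\qquad A=\lfloor2^J/N\rfloor<2^{w+1}.
\]
We put
\[
\alpha=A2^{-J},\qquad\delta=1-\alpha N,\qquad
R'=\min\bigl(R,\lfloor1/(\alpha Q)\rfloor\bigr).
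\]
So $\alpha$ is $1/N$ truncated after $J$ binary digits, and $0<\delta<2^{-w}$.
Also $2^{J-e}\le2^{w+1}RK$. Hence $J-e=O(\log n)$, and $R'$ can be computed with
$O(1)$ word operations.

\begin{algorithm}[ht]
\caption{The \textsc{DyadicShuffle} algorithm.}\label{alg:dyadic}
\begin{algorithmic}[1]
\State draw each $(z,y)\in[K]\times[R']$ with probability $\alpha2^e$, and fail
  with the remaining probability\label{line:first}
\State unless this has failed, run \textsc{Attempt} with ticket $z$ on the first
  $n-\kappa$ cells
\If{either step has failed}
  \State run \textsc{LaneShuffle} on the first $n-\kappa$ cells
  \State draw a new $y\in[R]$, with weight $\delta$ if $y<R'$ and weight $1$
    otherwise\label{line:res}
\EndIf
\State perform the last $\kappa$ swaps, with the digits encoded by $y$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:first} is a truncated Knuth--Yao walk. Let $m=KR'$ and
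$\beta=\alpha2^e<1$, and note that $m\beta\le1$. Start with $v=0$. For
$j=1,\dots,J-e$, append a random bit to $v$. If the $j$th binary digit of $\beta$
is $1$, return $v$ when $v<m$, and subtract $m$ from $v$ otherwise. If the loop
ends without returning, fail.

By induction, the bit strings still undecided after step $j$ correspond one to one
to the values $v\in[\,2^j-m\lfloor2^j\beta\rfloor\,]$. The size of this range is
nonnegative because $m\beta\le1$. So whenever the $j$th digit of $\beta$ is $1$,
each element of $[m]$ is returned by exactly one string of length $j$. We identify
$[m]$ with $[K]\times[R']$.

Line~\ref{line:res} uses rejection. A \emph{trial} proposes $y$ with weight $1$ if
$y<R'$ and weight $2^w$ otherwise, through the Fast Dice Roller on
$W=R'+2^w(R-R')$ values. It always accepts $y\ge R'$. It accepts $y<R'$ with
probability
\[
2^w\delta=\frac{2^J-AN}{2^{J-w}},
\]
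by comparing $J-w$ random bits, one at a time, with the bits of the numerator.

\paragraph{Disadvantages.}
This last step and the precomputation both need bits of integers as large as $n!$.
We use the theorem of Chiu, Davida and Litow~\cite{CDL} (see also~\cite{HAB}):
\emph{the product of a list of binary integers, and the integer quotient of two
binary integers, are computable deterministically in logarithmic work space, and
hence in polynomial time.} The list $1,\dots,n$ can be generated on demand. So $J$
and $A$ can be precomputed as Theorem~\ref{thm:ky} states, although we do not know
how to do this within the time bound of the shuffle.

For large $n$ the list $A,1,\dots,n$ has at most $n^2$ bits. A trial therefore uses
$O(\log n)$ bits of memory, and on average at most $n^D$ steps and random bits.
Here $D\ge3$ is an absolute constant, independent of $\gamma$ and $\kappa$.

\subsection{Correctness}

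\begin{lemma}
\textsc{DyadicShuffle} applies a uniform permutation.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:attempt}, the first try succeeds with outcome $(\sigma,y)$ with
probability $\alpha$ if $y<R'$, and with probability $0$ otherwise. It fails with
probability
\[
\rho=1-\alpha N'R'=\frac{\delta R'+R-R'}{R}>0 .
\]
A failed try has permuted only the first $n-\kappa$ cells. After the call to
\textsc{LaneShuffle}, the permutation of these cells is therefore uniform, and it is
independent of the new $y$. The weights on line~\ref{line:res} add up to $\rho R$.
So the second try contributes $\delta/N$ to each outcome with $y<R'$, and $1/N$ to
each of the others. Since $\alpha+\delta/N=1/N$, every outcome has probability
$1/N$.
\end{proof}

\subsection{Average number of random bits}

\begin{proof}[Proof of Theorem~\ref{thm:ky}]
We have $1/(\alpha Q)\ge N/Q\ge(1-\eta)R$, and so $(R-R')/R\le\eta+1/R$. Put
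$\xi=2^{-w}+\eta+1/R$. Then $\rho\le\xi$. A trial accepts with probability
$2^w\rho R/W$. The unconditional expected number of trials is therefore
\[
\rho\cdot\frac{W}{2^w\rho R}=\frac{W}{2^wR}\le\xi .
\]

Consider the runs in which the first try succeeds. For each $(\sigma,y)$ with
$y<R'$ and each $j\le J$ with $\varepsilon_j=1$, exactly one such run has this
outcome and draws $j$ bits: $j-e$ on line~\ref{line:first} and $e$ in the attempt.
There are no other such runs. Their contribution to the expected number of bits is
\[
N'R'\sum_{j\le J}j\,\varepsilon_j2^{-j}\le\nu(N).
\]

A failed first try, together with the call to \textsc{LaneShuffle}, costs $O(n^2)$
time and bits on average. Including the trials, the runs in which the first try
fails contribute at most $2\xi n^D$ to each expectation. Since $R\ge(n/2)^\kappa$,
we can choose the constants $\gamma$ and $\kappa$ so that $2\xi n^D\le n^{-c}$. This
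proves the bound on random bits.

Line~\ref{line:first} takes $O(\log n)$ time. Conditionally on a successful first
try, the first $n-\kappa$ digits are independent and uniform. The time bounds then
follow from Lemmas~\ref{lem:one} and~\ref{lem:two} as before. The memory exceeds
that of \textsc{LaneShuffle} by $O(1)$ words.
\end{proof}

\section{Memory Needed for the Exact Optimum}

The size of an explicit Knuth--Yao tree is tied to the period of the binary
expansions involved~\cite{KY,SFRM}. Draper and Saad~\cite{DS2} prove memory lower
bounds for generating long sequences of samples. Our setting differs from both:
there is a single sample, and the algorithm may forget the part of it already
written to the array. The argument below looks only at when the algorithm stops.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the algorithm uses at most $S$ bits of memory, program counters included.
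Resolve write conflicts in favour of the lowest processor, and serve the requests
for random bits one bit at a time in a fixed order. The array is never read. So the
execution is that of a finite automaton with $V=2^{O(S+\log n)}$ states, namely the
configurations in which a bit is requested.

Let $u_j$ be the number of strings of $j$ bits after which the algorithm requests
another bit. Let $G$ be the $V\times V$ matrix that counts the transitions between
states. Then $u_j$ is a row sum of $G^j$. So $F(X)=\sum_ju_jX^j$ is a rational
function over $\mathbb Q$. Its reduced denominator divides $\det(I-XG)$, and hence
has degree at most $V$.

The probability of stopping within $j$ bits with a given permutation is a multiple
of $2^{-j}$, and it is at most $1/N$. Therefore
\[
u_j\ge2^j-N\lfloor2^j/N\rfloor=2^j\bmod N .
\]
The expected number of bits is $\sum_ju_j2^{-j}$. By \eqref{eq:ky}, it equals
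$\nu(N)$ only if $u_j=2^j\bmod N$ for every $j$.

This sequence is eventually periodic. So the reduced denominator of $F$ is, up to a
constant, a product of distinct cyclotomic polynomials, and the least common
multiple of their orders is an eventual period of $(u_j)$.

Let $v=\lfloor n/3\rfloor$, and assume $v\ge2$. Since $3^v$ divides $N$, we have
$u_j\equiv2^j\pmod{3^v}$. The order of $2$ modulo $3^v$ is $2\cdot3^{v-1}$, so every
eventual period is divisible by $3^{v-1}$. As this is a prime power, it divides the
order of one of the cyclotomic factors. That factor has degree at least
$\varphi(3^{v-1})=2\cdot3^{v-2}$. Hence $V\ge2\cdot3^{v-2}$, which gives
$S=\Omega(n)$.
\end{proof}

\end{document}
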